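# Minimax tests for large covariance matrices with missing observations when the null spectral density has zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each coordinate of $n$ independent Gaussian vectors of dimension $p$ is observed with probability $a$. For testing that the covariance matrix is the identity against Sobolev alternatives, Butucea and Zgheib obtained separation rates in which missing values only replace $n$ by $a^2n$. With complete data, whitening reduces any other null hypothesis to the identity. We determine how far their rates extend with incomplete data, for smoothness $\alpha>1/2$ and a Toeplitz null whose spectral density has finitely many zeros, of largest order $2d$.

Against general alternatives, for fixed $a<1$ and $p$ in a range of powers of $n$, their rate holds if and only if $d<1/4$. For $d>1/4$ it becomes $(n\sqrt p)^{-2\alpha/(4\alpha+8d-1)}$. Against Toeplitz alternatives, when $a$ stays away from 1 and the optimal bandwidth is $o(p)$, the critical value is $d=1/8$. Beyond it the rate is $(a^2np)^{-2\alpha/(4\alpha+8d)}$ and, under mild growth conditions, adaptation to $\alpha$ costs a factor of exact order $\ln\ln(a^2np)$ in the sample size. For $d\ne1/2$ we also find the Toeplitz rate as $a\to1$.

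## 1 Introduction

A covariance model is usually checked by whitening the data and testing that the residuals are uncorrelated. When coordinates are missing, the residuals cannot be computed. This paper measures the resulting loss.

Let $X_1,\dots,X_n$ be independent $\mathcal N_p(0,\Sigma)$ vectors. Let the masks $\varepsilon_{k,s}$ be independent Bernoulli variables with parameter $a\in(0,1]$, independent of the $X_k$. We observe $Y_{k,s}=\varepsilon_{k,s}X_{k,s}$, and we put $q=1-a$.

Integrals and the norm $\|\cdot\|_2$ refer to the uniform probability on the circle $\mathbb R/2\pi\mathbb Z$. For a real even function $h$, write $h_j=\int h(x)e^{-ijx}$ and $T(h)=[h_{s-t}]_{1\le s,t\le p}$. The null hypothesis is
$$H_0:\ \Sigma=\Sigma_0:=T(f),$$
where $f$ is known and even, $\int f=1$, and
$$f(x)\asymp\prod_{z\in\mathcal Z}|x-z|^{2d_z},\qquad d:=\max_z d_z.\tag{1}$$
Here $\mathcal Z$ is a finite, nonempty, symmetric set, $d_z=d_{-z}\ge0$, and $|x-z|$ is the distance on the circle. No smoothness of $f$ is required.

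Condition (1) covers the identity, with $d=0$. It covers every stationary ARMA model, with $d$ the largest multiplicity of a moving average root on the unit circle. It also covers fractional Gaussian noise with Hurst index $H\le1/2$, with $d=1/2-H$.

The alternatives are defined on the whitened scale. The class $\mathcal F(\alpha)$ consists of the positive definite matrices $\Sigma=\Sigma_0^{1/2}(I+\Theta)\Sigma_0^{1/2}$, where $\Theta$ is symmetric with zero diagonal and $p^{-1}\sum_{i<j}|i-j|^{2\alpha}\Theta_{ij}^2\le1$. We set
$$Q(\mathcal F(\alpha),\varphi)=\Big\{\Sigma\in\mathcal F(\alpha):\ \frac1p\sum_{i<j}\Theta_{ij}^2\ge\varphi^2\Big\}.$$
In the Toeplitz case $\Sigma=T(f(1+g))$, and
$$\mathcal T(\alpha)=\Big\{g\text{ even}:\ g\ge-1,\ \int fg=0,\ \sum_{j\ge1}j^{2\alpha}g_j^2\le1\Big\},\qquad Q(\mathcal T(\alpha),\phi)=\{g\in\mathcal T(\alpha):\|g\|_2\ge\phi\}.$$
The constraint $\int fg=0$ says that the coordinates are standardized.

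For $f=1$ these are the problems of Butucea and Zgheib [4], except that in the Toeplitz case we rescale $\phi$ by $\sqrt2$ and require a nonnegative spectral density. For $\alpha>1/2$, under conditions linking $n$, $p$ and $a$, they obtain the rates
$$(a^2n\sqrt p)^{-\frac{2\alpha}{4\alpha+1}}\qquad\text{and}\qquad(a^2np)^{-\frac{2\alpha}{4\alpha+1}}.\tag{2}$$
Their adaptive tests lose the square root of an iterated logarithm in the sample size. Complete data are treated in [2, 3, 7], and the reduction of a general $\Sigma_0$ to the identity by whitening is proposed in [2].

It has been known since Parzen [12] and Bloomfield [1] that filling random gaps with zeros adds a flat component to the spectrum. This leakage is a practical concern in the analysis of coloured noise; see [15, 16]. It is a property of one way of processing the data, and so gives no lower bound for other procedures. We know of no earlier minimax result for the present testing problems with $d>0$ and $a<1$.

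We borrow several ideas. The unbiased covariance estimator is that of Lounici [10]. The second moment of a Gaussian likelihood ratio is computed as in Cai and Ma [5]. Priors with unequal amplitudes are standard in testing for inverse problems [8, 9], and mixing over scales to bound the cost of adaptation goes back to Spokoiny [13]. The first step of Lemma 2 is a lattice relative of the Sobolev inequalities for functions with scattered zeros [11].

For a test $\Delta$ and a set of alternatives $Q$, let
$$\gamma(\Delta,Q)=P_{\Sigma_0}(\Delta=1)+\sup_{Q}P_\Sigma(\Delta=0),\qquad\gamma(Q)=\inf_\Delta\gamma(\Delta,Q).$$
A sequence $\tilde\varphi$ is the minimax separation rate if $\gamma(Q)\to0$ when $\varphi/\tilde\varphi\to\infty$, and $\gamma(Q)\to1$ when $\varphi/\tilde\varphi\to0$.

Section 2 treats general alternatives, Section 3 treats Toeplitz alternatives and adaptation, and Section 4 contains the proofs. For fixed $a<1$, within the family (1) and under the growth conditions of Theorems 1 and 2, the conclusion is simple. The first rate in (2) survives exactly when $\int f^{-2}<\infty$, and the second exactly when $\int f^{-4}<\infty$. For fractional Gaussian noise these conditions read $H>1/4$ and $H>3/8$.

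Throughout, $\alpha>1/2$, $n\ge2$ and $p\to\infty$. We write $\rho(x)=\operatorname{dist}(x,\mathcal Z)$, $r=\lfloor d\rfloor+1$ and $D=r\operatorname{Card}\mathcal Z$. We also set
$$\omega_\kappa(m)=\begin{cases}1,&\kappa<1,\\ \ln(em),&\kappa=1,\\ m^{\kappa-1},&\kappa>1,\end{cases}\qquad\text{so that}\quad\int(\rho+1/m)^{-\kappa}\asymp\omega_\kappa(m).$$
For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and product. Constants $c,C>0$ may depend on $f$ and on the smoothness parameters. They may also depend on $a$ when it is assumed fixed, and on $\sup a$ when this is assumed smaller than 1.

## 2 Test for general covariance matrices

In this section $a\in(0,1)$ is fixed. From a subsample of size $n'$, form the average of the matrices $Y_kY_k^\top$. Divide its diagonal entries by $a$ and its other entries by $a^2$. The result $\widehat\Sigma$ is unbiased for $\Sigma$.

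Let $\mathcal B_m$ set to zero the entries of a matrix with $|i-j|>m$. We whiten only as far as the bandwidth $m$ requires:
$$\widehat\Theta=\mathcal B_m\big(\Phi(\widehat\Sigma-\Sigma_0)\Phi\big),\qquad\Phi=(\Sigma_0+m^{-2d}I)^{-1/2}.$$

**Proposition 1.** *Let $1\le m\le p$ and $\Sigma\in\mathcal F(\alpha)$, and let $\Gamma$ be the covariance operator of $\widehat\Theta$. Then*
$$\|\mathbb E\widehat\Theta\|_F\ge c\|\Theta\|_F-C\sqrt p\,m^{-\alpha},\qquad\|\Gamma\|_F\le\frac{C\omega_{4d}(m)}{n'}\big(\sqrt{pm}+\|\Theta\|_F^2\big).$$

Compute $\widehat\Theta^{(1)}$ and $\widehat\Theta^{(2)}$ from disjoint subsamples of size $\lfloor n/2\rfloor$, and put $\widehat{\mathcal D}_m=p^{-1}\langle\widehat\Theta^{(1)},\widehat\Theta^{(2)}\rangle$. Define
$$\tilde\varphi=\begin{cases}(n\sqrt p)^{-2\alpha/(4\alpha+1)},&d<1/4,\\ (n\sqrt p/\ln n)^{-2\alpha/(4\alpha+1)},&d=1/4,\\ (n\sqrt p)^{-2\alpha/(4\alpha+8d-1)},&d>1/4.\end{cases}$$

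**Theorem 1.** *Let $\alpha>1/2$, let $a\in(0,1)$ be fixed, and put $\bar d=\max(d,1/4)$. Assume that*
$$\frac{\ln p}{\ln n}\to b,\qquad\frac1{2\alpha+4\bar d-1}<b<\frac{4\alpha-1}{4\bar d}.\tag{3}$$

*Upper bound: if $\varphi/\tilde\varphi\to\infty$, the test $\Delta=\mathbb 1(\widehat{\mathcal D}_m>\varphi\tilde\varphi)$ with $m=\lceil\tilde\varphi^{-1/\alpha}\rceil$ satisfies $\gamma(\Delta,Q(\mathcal F(\alpha),\varphi))\to0$.*

*Lower bound: if $\varphi/\tilde\varphi\to0$, then $\gamma(Q(\mathcal F(\alpha),\varphi))\to1$.*

The interval in (3) is never empty. For $d\le1/4$ it is $1/(2\alpha)<b<4\alpha-1$, which is, up to its endpoints, the range where the two bounds of [4] both apply for fixed $a$. With complete data the problem does not depend on $f$ at all. The slower rates for $d\ge1/4$ are therefore due to the missing values, however small their fixed proportion.

## 3 Test for Toeplitz covariance matrices

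Now $a\in(0,1]$ may vary with $n$ and $p$. Put
$$N=a^2np,\qquad\tau=\frac{q^{\max(1,2d)}}a,\qquad V(m)=m\big(1+\tau^4\omega_{8d}(m)\big).$$
Note that $1+\tau\asymp1/a$. The lower bounds will assume that
$$d\ne1/2\qquad\text{or}\qquad\sup a<1.\tag{4}$$

### 3.1 Test procedure and separation rates

For an integer $L\ge1$, let $P_{L,z}=1$ if $d_z=0$, and otherwise let
$$P_{L,z}(x)=\sum_{\nu\ge0:\,2^\nu\le L}2^{2d_z\nu}\left(\frac{\sin(2^{\nu}(x-z)/2)}{2^\nu\sin((x-z)/2)}\right)^{2r}.$$
For $L\le m$ define
$$P_L=\prod_zP_{L,z},\qquad R=\prod_z\big(1+L^{-2d_z}P_{m,z}\big).$$
These are positive even trigonometric polynomials, of degrees at most $D(L-1)$ and $Dm$, and $P_1=1$.

Let $m'=(D+1)m$ and $\mathcal I=\{t:2m'<t\le p-2m'\}$. For $|j|\le m'$ we construct an unbiased estimator $\hat s_j$ of $(P_Lfg)_j$ from a subsample of size $n'$.

*Case A: $d<1/2$ or $a\le1/2$.* Take $L=1$ and
$$\hat s_j=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}(\widehat\Sigma-\Sigma_0)_{t,t+j}.$$

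*Case B: $d\ge1/2$ and $a>1/2$.* Here we first filter the data over windows that are often complete. Take $L=\min(m,\lfloor1/q\rfloor)$, with $L=m$ if $q=0$, and let $\ell=D(L-1)$. By the Fejér–Riesz theorem, $P_L(x)=|\sum_{s=0}^{\ell}\kappa_se^{isx}|^2$ with real $\kappa_s$. Put
$$Z_{k,t}=\sum_{s=0}^\ell\kappa_sX_{k,t+s},\qquad\eta_{k,t}=\prod_{s=0}^\ell\varepsilon_{k,t+s},\qquad a_j=\mathbb E\,\eta_{k,t}\eta_{k,t+j}.$$
The products $\eta_{k,t}Z_{k,t}$ are observed, and we set
$$\hat s_j=\frac1{n'|\mathcal I|a_j}\sum_k\sum_{t\in\mathcal I}\eta_{k,t}\eta_{k,t+j}\big(Z_{k,t}Z_{k,t+j}-(P_Lf)_j\big).$$

In both cases, define $\hat\theta\in\mathbb R^{2m+1}$ by $\hat\theta_j=\sum_lR_l\hat s_{j-l}$ for $|j|\le m$.

**Proposition 2.** *Let $8m'\le p$ and $g\in\mathcal T(\alpha)$, and let $\Gamma$ be the covariance matrix of $\hat\theta$. Then*
$$|\mathbb E\hat\theta|\ge c\|g\|_2-Cm^{-\alpha},\qquad\|\Gamma\|_F\le C\big(1+m\|g\|_2^2\big)\frac{\sqrt{V(m)}}{n'p}.$$
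*The constants are uniform over $a\in(0,1]$ and over $\alpha\ge\alpha_*$, for any $\alpha_*>1/2$.*

Let $\widehat{\mathcal A}_m=\langle\hat\theta^{(1)},\hat\theta^{(2)}\rangle$, computed from disjoint subsamples of size $\lfloor n/2\rfloor$. Let $\tilde m$ solve $\tilde m^{4\alpha}V(\tilde m)=(np)^2$, and put $\tilde\phi=\tilde m^{-\alpha}$. As $N\to\infty$, we have $\tilde m\to\infty$ and
$$\tilde\phi\asymp\begin{cases}N^{-\frac{2\alpha}{4\alpha+1}},&d<1/8,\\[4pt] \Big(\dfrac{1+\tau^2\sqrt{\ln N}}{np}\Big)^{\frac{2\alpha}{4\alpha+1}},&d=1/8,\\[8pt] \max\Big\{(np)^{-\frac{2\alpha}{4\alpha+1}},\ \Big(\dfrac{\tau^2}{np}\Big)^{\frac{2\alpha}{4\alpha+8d}}\Big\},&d>1/8.\end{cases}$$

**Theorem 2.** *Let $\alpha>1/2$ and $N\to\infty$.*

*Upper bound: if $\tilde m=o(p)$ and $\phi/\tilde\phi\to\infty$, the test $\Delta=\mathbb 1(\widehat{\mathcal A}_m>\phi\tilde\phi)$ with $m=\lceil\tilde m\rceil$ satisfies $\gamma(\Delta,Q(\mathcal T(\alpha),\phi))\to0$.*

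*Lower bound: if (4) holds and $\phi/\tilde\phi\to0$, then $\gamma(Q(\mathcal T(\alpha),\phi))\to1$.*

Suppose that $d>1/8$ and that both bounds apply. If $\sup a<1$, the rate is $N^{-2\alpha/(4\alpha+8d)}$. The complete data rate is retained if and only if
$$q^{\max(1,2d)}=O\big((np)^{-\frac{8d-1}{8\alpha+2}}\big).$$
For example, take differenced white noise, so that $d=1$, and take $\alpha=1$. The rate is $(np)^{-2/5}$ with complete data and $(np)^{-1/6}$ for every fixed $a<1$. It starts to deteriorate when the missing fraction exceeds the order $(np)^{-7/20}$.

**Remark 1.** When $d=1/2$ and $a\to1$, the upper bound remains valid, but we do not prove that it is optimal.

### 3.2 Adaptation

Let $d>1/8$ and $A=[\alpha_*,\alpha^*]$, with $1/2<\alpha_*<\alpha^*<\infty$ fixed. Put
$$K=\lceil\ln\ln N\rceil,\qquad\psi_\alpha=(K/N)^{\frac{2\alpha}{4\alpha+8d}},\qquad Q_A(\mathcal C)=\bigcup_{\alpha\in A}Q(\mathcal T(\alpha),\mathcal C\psi_\alpha).$$
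Let $\mathcal M$ be the set of powers of 2 in the interval $\{\psi_\alpha^{-1/\alpha}:\alpha\in A\}$. Its cardinality is of order $\ln N$.

From $2K$ disjoint subsamples of size $\lfloor n/(2K)\rfloor$, compute $K$ independent copies of $\langle\hat\theta^{(1)},\hat\theta^{(2)}\rangle$ for each $m\in\mathcal M$. The test $\Delta_{ad}$ rejects if, for some $m\in\mathcal M$, at least half of the copies exceed $t_m=\mathcal C^*Km^{4d}/N$.

**Theorem 3.** *Let $d>1/8$, $\sup a<1$ and $N\to\infty$.*

*Upper bound: if $n\ge2K$ and $N=O(p^{2\alpha_*+4d})$, there are constants $\mathcal C^*$ and $\mathcal C$ such that $\gamma(\Delta_{ad},Q_A(\mathcal C))\to0$.*

*Lower bound: if $\mathcal C\to0$, then $\gamma(Q_A(\mathcal C))\to1$.*

Thus the factor $\sqrt{\ln\ln N}$, which suffices for the identity in [4], is not enough beyond the critical order.

## 4 Proofs

We use three elementary facts. First, for symmetric $H$,
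$$0\preceq W\preceq W'\quad\Longrightarrow\quad\operatorname{tr}(WHWH)\le\operatorname{tr}(W'HW'H).\tag{5}$$
In particular $\|W\|_F\le\|W'\|_F$.

Second, if $W\succ0$, the inverse of a principal submatrix of $W$, padded with zeros, is $\preceq W^{-1}$. This follows from $v^\top W^{-1}v=\sup_y(2y^\top v-y^\top Wy)$. Applied on $\ell^2(\mathbb Z)$, it gives $T(w)^{-1}\preceq T(1/w)$ whenever $w$ is bounded away from 0 and $\infty$.

Third, let $U$ be the inner product of two independent vectors with mean $\theta$ and covariance $\Gamma$. Then $\mathbb EU=|\theta|^2$ and $\operatorname{Var}U=\|\Gamma\|_F^2+2\theta^\top\Gamma\theta$. By Chebyshev's inequality, for $t>0$,
$$P(U>t)\le\frac{\|\Gamma\|_F^2}{t^2}\ \text{ if }\theta=0,\qquad P(U\le t)\le\frac{4\|\Gamma\|_F^2}{|\theta|^4}+\frac{8\|\Gamma\|_F}{|\theta|^2}\ \text{ if }|\theta|^2\ge2t.\tag{6}$$

### 4.1 Moments of the statistics

Write $\Sigma^{\rm d}$ for the diagonal part of $\Sigma$.

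**Lemma 1.** *Let $A$ be symmetric, $\tau_0=q/a$ and $W=\Sigma+\tau_0\Sigma^{\rm d}$. Then*
$$n'\operatorname{Var}\langle A,\widehat\Sigma\rangle\le C\operatorname{tr}(AWAW)+C\tau_0\sum_sA_{ss}^2\Sigma_{ss}^2.$$

**Proof.** Take $n'=1$ and write $\varepsilon_s=a(1+\xi_s)$, so that $\xi_s$ is centered with variance $\tau_0$. Then
$$\langle A,\widehat\Sigma\rangle=X^\top AX+\sum_s\xi_s\big(2X_s(AX)_s-A_{ss}X_s^2\big)+2\sum_{s<t}\xi_s\xi_tA_{st}X_sX_t.$$
All the summands are uncorrelated, and the first has variance $2\operatorname{tr}(A\Sigma A\Sigma)$. For the others, use $\mathbb EX_s^2(AX)_s^2\le3\Sigma_{ss}(A\Sigma A)_{ss}$ and $\mathbb EX_s^2X_t^2\le3\Sigma_{ss}\Sigma_{tt}$. ∎

**Proof of Proposition 1.** *Mean.* We have $\mathbb E\widehat\Theta=\mathcal B_m(G\Theta G)$, where $G=\Phi\Sigma_0^{1/2}$ satisfies $0\prec G\preceq I$. Let $\Pi$ project on the eigenspaces of $\Sigma_0$ with eigenvalues below $c_1m^{-2d}$, and let $u$ be a unit vector in its range.

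View $u$ as a sequence on $\mathbb Z$ and split it as $u'+u''$, where $u'$ carries the frequencies with $\rho\le c_2/m$. By Cauchy–Schwarz, $\max_t|u'_t|^2\le Cc_2/m$. Since $f\ge c\rho^{2d}$, we have $|u''|^2\le Cc_1c_2^{-2d}$. Choose $c_2$ and then $c_1$ so small that the restriction of $u$ to any $2m+1$ indices has norm at most $1/2$.

Each column of $\Theta_m=\mathcal B_m\Theta$ has at most $2m+1$ nonzero entries, so $\|\Pi\Theta_m\|_F\le\|\Theta_m\|_F/2$. Working in an eigenbasis of $\Sigma_0$, we get
$$\langle G\Theta_mG,\Theta_m\rangle\ge\frac{c_1}{1+c_1}\big(\|\Theta_m\|_F^2-2\|\Pi\Theta_m\|_F^2\big)\ge c\|\Theta_m\|_F^2.$$
Hence $\|\mathbb E\widehat\Theta\|_F\ge c\|\Theta_m\|_F-\|\Theta-\Theta_m\|_F$. The first claim follows because $\|\Theta-\Theta_m\|_F^2\le2pm^{-2\alpha}$.

*Covariance.* Put $w=f+m^{-2d}$, $\omega=\omega_{4d}(m)$ and $H=\Sigma-\Sigma_0$. Then $\Phi^2\preceq T(1/w)$ and $\int w^{-2}\le C\omega$. Therefore
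$$\Phi(\Sigma+\Sigma^{\rm d})\Phi\preceq\overline W:=C\,T(1/w)+E,\qquad E=G\Theta G+\Phi H^{\rm d}\Phi.$$
By (5),
$$\|\Phi H^{\rm d}\Phi\|_F^2\le\sum_{s,t}H_{ss}H_{tt}(1/w)_{s-t}^2\le C\omega\|H\|_F^2.$$
Since $\|\Sigma_0\|\le C$, this gives $\|E\|_F^2\le C\omega\|\Theta\|_F^2$.

For symmetric $U=\mathcal B_mU$, Lemma 1 and (5) give $\operatorname{Var}\langle U,\widehat\Theta\rangle\le C\operatorname{tr}(U\overline WU\overline W)/n'$. So $\Gamma$ is dominated by $C/n'$ times the compression of $\overline W\otimes\overline W$ to symmetric banded matrices. The columns of $\overline W$ satisfy $|\overline W_i|^2\le C\omega+2|E_i|^2$. It follows that
$$n'^2\|\Gamma\|_F^2\le C\sum_{|i-j|\le m}|\overline W_i|^2|\overline W_j|^2\le C\big(pm\omega^2+m\omega\|E\|_F^2+\|E\|_F^4\big)\le C\omega^2\big(pm+\|\Theta\|_F^4\big).\qquad∎$$

**Proof of Proposition 2.** Since $\alpha>1/2$, we have $\|g-g_0\|_\infty\le C$. The constraint $\int fg=0$ then gives $\|g\|_\infty\le C$.

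For $d_z>0$, the term of index $\nu$ in $P_{L,z}$ is at most $2^{2d_z\nu}\min\{1,\pi/(2^\nu|x-z|)\}^{2r}$. It is at least $(2/\pi)^{2r}2^{2d_z\nu}$ when $2^\nu|x-z|\le\pi$. As $r>d_z$, summing gives $P_{L,z}\asymp(|x-z|+1/L)^{-2d_z}$. Consequently
$$P_Lf\le C,\qquad P_LR\asymp\frac1{f^{[m]}},\qquad\text{where }f^{[m]}=\prod_z(|x-z|+1/m)^{2d_z}.$$

*Mean.* We have $\mathbb E\hat\theta_j=(Gg)_j$, with $G=RP_Lf$. The function $G$ is nonnegative and bounded. It is at least $c$ outside the set $\{\rho<1/(2m\operatorname{Card}\mathcal Z)\}$, whose measure is at most $1/(2\pi m)$.

Let $\bar g$ be the Fourier series of $g$ truncated at degree $m$. Since $\|\bar g\|_\infty^2\le(2m+1)\|\bar g\|_2^2$, the exceptional set carries at most half of $\|\bar g\|_2^2$. Thus
$$|\mathbb E\hat\theta|\,\|\bar g\|_2\ge\int Gg\bar g\ge c\|\bar g\|_2^2-C\|\bar g\|_2\|g-\bar g\|_2.$$
The first claim follows from $\|g-\bar g\|_2^2\le2m^{-2\alpha}$.

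*Variance in Case A.* Take real numbers $(y_j)_{|j|\le m'}$ and write $y(x)=\sum_jy_je^{ijx}$. Let $B_{st}=\mathbb 1(s\in\mathcal I)y_{t-s}$ and $w=f+\tau$. In this case $\tau_0\asymp\tau$, so $\Sigma+\tau_0I\preceq CT(w)$. Lemma 1, applied to the symmetric part of $B$, gives
$$n'|\mathcal I|^2\operatorname{Var}\sum_jy_j\hat s_j\le C\operatorname{tr}\big(B^\top T(w)BT(w)\big)+C\tau|\mathcal I|y_0^2.$$
The trace equals
$$\sum_{s,s'\in\mathcal I}w_{s-s'}(|y|^2w)_{s-s'}=|\mathcal I|\int|y|^2\,w\,(F*w),$$
where $F$ is the Fejér kernel of order $|\mathcal I|\ge p/2$.

Put $\bar w=f^{[m]}+\tau$. We claim that $F*w\le C\bar w$ and $\int1/\bar w\le C$. If $a\le1/2$, both hold because $\tau\ge c$. If $d<1/2$, they follow from
$$f(x-x')\le Cf^{[m]}(x)(1+m|x'|)^{2d},\qquad\int(1+m|x'|)^{2d}F(x')\le C,\qquad\int\frac1f<\infty.$$
By Cauchy–Schwarz, $\tau y_0^2\le C\tau\int|y|^2\bar w\le C\int|y|^2\bar w^2$. We obtain
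$$\operatorname{Var}\sum_jy_j\hat s_j\le\frac C{n'p}\int|y|^2\bar w^2.\tag{7}$$

*Variance in Case B.* Since $qL\le1$ and $q<1/2$, we have $a_j\ge a^{2DL}\ge4^{-2D}$. Consider the contribution of one vector,
$$\sum_{t\in\mathcal I}\sum_j\frac{y_j}{a_j}\,\eta_t\eta_{t+j}\big(Z_tZ_{t+j}-(P_Lf)_j\big).$$
The Gaussian sequence $Z$ has spectral density $P_Lf(1+g)\le C$. So the conditional variance given the mask is at most $Cp\|y\|_2^2$.

The conditional mean is $\sum_{t,j}y_j\eta_t\eta_{t+j}(P_Lfg)_j/a_j$. Resampling one $\varepsilon_s$ changes it with probability at most $2q$, and by at most $CL\|y\|_2\|g\|_2$. By the Efron–Stein inequality, its variance is at most $CpqL^2\|y\|_2^2\|g\|_2^2$. As $qL^2\le m$,
$$\operatorname{Var}\sum_jy_j\hat s_j\le\frac C{n'p}\big(1+m\|g\|_2^2\big)\int|y|^2.\tag{8}$$

*Conclusion.* Let $v=1+\tau(\rho+1/m)^{-2d}$. In Case A, $R\bar w\le Cv$. In Case B,
$$R\le C+C\big(L(\rho+1/m)\big)^{-2d}\le Cv,$$
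because either $L=m$ or $L\ge1/(2q)$.

The combination $\sum_ju_j\hat\theta_j$ corresponds to $y(x)=R(x)\sum_ju_je^{ijx}$. By (7) and (8), $\Gamma$ is dominated by $C(1+m\|g\|_2^2)/(n'p)$ times the Toeplitz matrix of $v^2$ of size $2m+1$. The squared Frobenius norm of that matrix is at most $(2m+1)\int v^4\le CV(m)$. ∎

### 4.2 Tools for the lower bounds

For $d>0$, the norm of $\Sigma_0^{-1}$ grows with $p$. The next lemma shows that, after random deletion of rows and columns, the inverse has a diagonal majorant whose moments do not.

**Lemma 2.** *Let $a<1$ and assume (4). Let $S$ be the set of observed coordinates of one vector, and extend its mask to an i.i.d. sequence on $\mathbb Z$. There are positive functions $\zeta_s$ of the mask such that*
$$\big((\Sigma_0)_{S\times S}\big)^{-1}\preceq\operatorname{diag}(\zeta_s)_{s\in S},\qquad\mathbb E\big(\zeta_s^4\mid\varepsilon_t=1\text{ for }t\in\mathcal S\big)\le C(a\tau)^{-4}$$
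*for every $s$ and every set $\mathcal S$ of at most four sites.*

**Proof.** Let $\mathcal V$ be the $D$-dimensional space spanned by the sequences $t\mapsto t^ke^{izt}$, for $z\in\mathcal Z$ and $0\le k<r$. Call $s$ *$L$-anchored* if there are complex numbers $\lambda_t$, supported on the missing sites of $[s,s+L)$, such that $\sum_t|\lambda_t|\le C_1$ and the functional
$$\mathcal L_sy=y_s-\sum_t\lambda_ty_t$$
vanishes on $\mathcal V$. The constant $C_1$ is fixed in Step 2. Put $\Lambda(L)=L^{\max(1,2d)}$ if $d\ne1/2$, and $\Lambda(L)=L\ln(eL)$ if $d=1/2$.

*Step 1.* We show that every real $y$ supported on $S$ satisfies
$$\sum_{s\ L\text{-anchored}}y_s^2\le C\Lambda(L)\,y^\top\Sigma_0y.\tag{9}$$
Note that $y_s=\mathcal L_sy$ for anchored $s$. Let $\nabla$ be the forward difference. For any $u\in\ell^2(\mathbb Z)$ and $z\in\mathcal Z$, summing over anchored $s$, we have
$$\sum_s|\mathcal L_s(e^{iz\cdot}u)|^2\le C\min\big\{L^{2r}|\nabla^ru|^2,\ |u|^2+L|u||\nabla u|\big\}.\tag{10}$$
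For the first bound, Newton's formula shows that on $[s,s+L)$ the sequence $u$ differs from a polynomial of degree less than $r$ by at most $L^{r-1}\sum_{s\le t<s+L}|\nabla^ru_t|$. Square, apply Cauchy–Schwarz and sum over $s$. For the second bound, sum the inequality
$$\max_{s\le t<s+L}|u_t|^2\le\sum_{s\le t<s+L}\Big(L^{-1}|u_t|^2+\big||u_{t+1}|^2-|u_t|^2\big|\Big).$$

Now let $\hat y(x)=\sum_ty_te^{-itx}$. Partition the circle according to the nearest point $z$ of $\mathcal Z$. Split each cell into the shells $\pi2^{-\nu-1}<\rho\le\pi2^{-\nu}$, for $1\le2^\nu\le L$, and a core on which $\rho\le\pi/L$. This writes $y$ as a sum of pieces of the form $e^{iz\cdot}u$. For each piece, let $\mathcal E$ be the integral of $|\hat y|^2\rho^{2d}$ over its frequency set.

On a shell, $|u|^2\le C2^{2d\nu}\mathcal E$ and $|\nabla u|\le\pi2^{-\nu}|u|$, so (10) is at most $CL2^{(2d-1)\nu}\mathcal E$. On a core, $|\nabla^ru|^2\le CL^{2d-2r}\mathcal E$, so (10) is at most $CL^{2d}\mathcal E$. By the Minkowski and Cauchy–Schwarz inequalities, the left side of (9) is at most
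$$C\Big(L^{2d}+L\sum_{1\le2^\nu\le L}2^{(2d-1)\nu}\Big)\int|\hat y|^2\rho^{2d}\le C\Lambda(L)\int|\hat y|^2f.$$
This proves (9).

*Step 2.* We show that, given that the sites of $\mathcal S$ are observed,
$$P(s\text{ is not }L\text{-anchored})\le Ce^{-cqL}.\tag{11}$$
We may assume that $qL$ exceeds a large constant. For $0\le t<L$, let $v(t)\in\mathbb C^D$ have entries $(t/L)^ke^{izt}$. As $L\to\infty$, the matrix $L^{-1}\sum_tv(t)v(t)^*$ converges to a block diagonal matrix with Hilbert blocks $[1/(k+k'+1)]$. This limit is positive definite.

Let $G=\sum_t(1-\varepsilon_{s+t})v(t)v(t)^*$. The conditioning affects at most four of its bounded summands. Apply Bernstein's inequality to the real and imaginary parts of each entry. With probability at least $1-Ce^{-cqL}$, we have $G\succeq c_3qL\,I$ and the window has at most $2qL$ missing sites. On this event, take
$$\lambda_{s+t}=(1-\varepsilon_{s+t})\,v(t)^*G^{-1}v(0).$$
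Then $\sum_t\lambda_{s+t}v(t)=v(0)$ and $\sum_t|\lambda_{s+t}|\le2D/c_3=:C_1$. This proves (11).

*Step 3.* Let $L_i=2^i\lceil1/q\rceil$, and let $i(s)$ be the first $i\ge0$ for which $s$ is $L_i$-anchored. Divide (9) at $L=L_i$ by $2^i\Lambda(L_i)$ and sum over $i$. This gives
$$\sum_{s\in S}y_s^2/\zeta_s\le y^\top\Sigma_0y,\qquad\zeta_s=C2^{i(s)}\Lambda(L_{i(s)}),$$
which is the first claim. Under (4), $\zeta_s\le C2^{(2d+3)i(s)}/(a\tau)$. By (11), the conditional probability that $i(s)>i$ is at most $C\exp(-c2^i)$. The moment bound follows. ∎

Let $S_k$ be the observed set of the $k$th vector, and let $\Omega_k$ be the inverse of $(\Sigma_0)_{S_k\times S_k}$, padded with zeros. For symmetric matrices $H^1,\dots,H^J$, define the random positive semidefinite matrix
$$M_{\iota\iota'}=\sum_{k=1}^n\operatorname{tr}(\Omega_kH^\iota\Omega_kH^{\iota'}).$$

**Lemma 3.** *(a) For fixed $a<1$, we have $\mathbb E\|M\|_F^2\le Cn^2\sum_{\iota,\iota'}\langle H^\iota,H^{\iota'}\rangle^2$.*

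*In (b) and (c), let $H^\iota=T(fg^\iota)$, where the $g^\iota$ are bounded even functions with disjoint supports and $\int fg^\iota=0$.*

*(b) If $a<1$, $N\ge1$ and (4) holds, then $\mathbb E\|M\|_F^2\le C(np)^2\tau^{-4}\sum_\iota\|fg^\iota\|_2^4$.*

*(c) If the supports stay at a fixed positive distance from $\mathcal Z$, then $\|M\|_F^2\le C(np)^2\sum_\iota\|g^\iota\|_2^4$ for all masks.*

**Proof.** Let $w_{k,s}=\varepsilon_{k,s}\zeta_{k,s}$. By Lemma 2 and (5), $M\preceq M'$, where
$$M'_{\iota\iota'}=\sum_{s,t}\Big(\sum_kw_{k,s}w_{k,t}\Big)H^\iota_{st}H^{\iota'}_{st}.$$
If $M'=\sum_\nu U_\nu x_\nu x_\nu^\top$ with deterministic vectors $x_\nu$, then
$$\mathbb E\|M'\|_F^2=\sum_{\nu,\nu'}\mathbb E(U_\nu U_{\nu'})\langle x_\nu,x_{\nu'}\rangle^2\le\max_\nu\mathbb EU_\nu^2\;\Big\|\sum_\nu x_\nu x_\nu^\top\Big\|_F^2.\tag{12}$$
For (a), take $\nu=(s,t)$ and note that $\mathbb EU_\nu^2\le Cn^2$.

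For (b), group the terms by the lag $j$. The lag 0 does not contribute. Thus $U_j=\sum_{k,s}w_{k,s}w_{k,s+j}$ and $x_j=((fg^\iota)_j)_\iota$, for $0<|j|<p$. By Lemma 2 and Hölder's inequality, a term of $\mathbb EU_j^2$ that involves $l$ distinct cells $(k,s)$ is at most $Ca^l(a\tau)^{-4}$. At most $3np$ terms have $l\in\{2,3\}$, and the others have $l=4$. Hence
$$\mathbb EU_j^2\le C(N^2+N)(a\tau)^{-4}\le C(np)^2\tau^{-4}.$$
By Parseval's identity, $\sum_jx_jx_j^\top\preceq\operatorname{diag}(\|fg^\iota\|_2^2)$. Now apply (12).

For (c), let $g$ be a linear combination of the $g^\iota$. Since $\Omega_k\preceq\Sigma_0^{-1}$, it suffices by (5) to prove that
$$\|\Sigma_0^{-1/2}T(fg)\Sigma_0^{-1/2}\|_F^2\le Cp\|g\|_2^2.$$
This matrix represents multiplication by $g$, compressed to $\mathcal P=\operatorname{span}\{e^{isx}:1\le s\le p\}\subset L^2(f)$. By Bessel's inequality, its squared norm is at most $\int g^2f\,\mathcal K$, where
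$$\mathcal K(x)=\sup\Big\{|P(x)|^2:P\in\mathcal P,\ \int|P|^2f=1\Big\}.$$
The polynomial $\Psi(x)=\prod_z(e^{ix}-e^{iz})^r$ satisfies $|\Psi|^2\le Cf$. For $P$ as above, $|P\Psi|^2\le(p+D)\int|P\Psi|^2\le Cp$. Therefore $\mathcal K\le Cp$ on the support of $g$. ∎

**Lemma 4.** *(a) Let $H_u=\sum_\iota u_\iota H^\iota$, and let $\mathcal U$ be the set of $u\in\mathbb R^J$ with $-\delta\Sigma_0\preceq H_u\preceq\delta\Sigma_0$, where $\delta\le1/2$. Given the masks, let $\mathsf L_u$ be the likelihood ratio of $\Sigma_0+H_u$ against $\Sigma_0$. For $u,u'\in\mathcal U$,*
$$\mathbb E_{\Sigma_0}(\mathsf L_u\mathsf L_{u'}\mid\varepsilon)\le\exp\big(\tfrac12u^\top Mu'+\delta^2u^\top Mu\big).$$
*(b) Let $u$ be uniform on $\{\pm1\}^J$. Assume that $P(u\in\mathcal U)\to1$, $\delta^4J=O(1)$ and $\mathbb E\|M\|_F^2\to0$. If $Q$ contains $\Sigma_0+H_u$ for all sign vectors $u\in\mathcal U$, then $\gamma(Q)\to1$.*

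**Proof.** (a) The matrices $A_k=\Omega_k^{1/2}H_u\Omega_k^{1/2}$ and $A_k'=\Omega_k^{1/2}H_{u'}\Omega_k^{1/2}$ have norm at most $\delta$. Gaussian integration shows that the expectation equals $\prod_k\det(I-A_kA_k')^{-1/2}$. Expanding the logarithm gives
$$-\tfrac12\ln\det(I-A_kA'_k)\le\tfrac12\operatorname{tr}(A_kA_k')+\|A_kA'_k\|_F^2\le\tfrac12\operatorname{tr}(A_kA_k')+\delta^2\|A_k\|_F^2.$$
Sum over $k$.

(b) For $0\preceq B\prec I$ and a standard Gaussian vector $\xi$,
$$\mathbb Ee^{u^\top Bu/2}=\mathbb Ee^{\xi^\top B^{1/2}u}\le\mathbb Ee^{\xi^\top B\xi/2}=\det(I-B)^{-1/2}.$$
Also $\mathbb E_{u'}e^{u^\top Mu'}\le e^{u^\top M^2u/2}$. Consider the uniform mixture over the sign vectors in $\mathcal U$. By (a) and Cauchy–Schwarz, its conditional chi-square divergence from the null satisfies, when $\|M\|<1$,
$$1+\chi^2\le P(u\in\mathcal U)^{-2}\det(I-M^2)^{-1/4}\det(I-4\delta^2M)^{-1/4}.$$
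The right side tends to 1 in probability, since $\delta^2\operatorname{tr}M\le\delta^2\sqrt J\|M\|_F$. The masks have the same law under both hypotheses, so the total variation distance tends to 0 by bounded convergence. ∎

Finally, for $\kappa\ge0$ and a fixed $\epsilon\in(0,1)$, define a probability $\mu^\kappa$ on $\{1,\dots,m\}$:

- If $\kappa<1$, it is uniform on $m/2\le l\le m$.
- If $\kappa=1$, it is proportional to $1/l$ on $m^{1-\epsilon}\le l\le m$.
- If $\kappa>1$, it is the unit mass at $l=1$.

For large $m$, direct calculation gives
$$\sum_l(\mu_l^\kappa)^2\Big(\frac lm\Big)^\kappa\le\frac C{m\,\omega_\kappa(m)},\qquad\max_l\mu^\kappa_l\le Cm^{\epsilon-1}\ \text{ if }\kappa\le1.\tag{13}$$

### 4.3 Proof of Theorem 1

The definition of $\tilde\varphi$ gives
$$\frac{\sqrt m\,\omega_{4d}(m)}{n\sqrt p}\asymp\tilde\varphi^2\qquad\text{for }m\asymp\tilde\varphi^{-1/\alpha}.\tag{14}$$
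By (3), there is an $\epsilon\in(0,1)$ such that, whenever $m=\tilde\varphi^{-1/\alpha}n^{o(1)}$,
$$m=o(p)\qquad\text{and}\qquad p=o(m^{4\alpha-1-4\epsilon}).\tag{15}$$

**Upper bound.** Under $H_0$, $\widehat\Theta$ is centered and $\|\Gamma\|_F\le Cp\tilde\varphi^2$. Under an alternative, Proposition 1 gives $\|\mathbb E\widehat\Theta\|_F^2\ge c\|\Theta\|_F^2\ge2p\varphi\tilde\varphi$ for large $n$. Moreover, by (14) and (15),
$$\frac{\|\Gamma\|_F}{\|\mathbb E\widehat\Theta\|_F^2}\le C\frac{\tilde\varphi^2}{\varphi^2}+C\sqrt{p/m}\;m^{-2\alpha}\to0.$$
Both error probabilities tend to 0 by (6).

**Lower bound.** The alternative shrinks as $\varphi$ grows, so we may assume that $\varphi\ge\tilde\varphi/\ln n$. Take $m=\lfloor\varphi^{-1/\alpha}/3\rfloor$, for which (15) holds.

We first construct localized directions in which $\Sigma_0$ is small. Choose $z$ with $d_z=d$, and let $h(x)=\prod_{z'\in\{z,-z\}}|e^{ix}-e^{iz'}|^{2r}$, with a single factor if $z=-z$. Then $h$ is even, has degree at most $2r$, and satisfies $f\le Ch^{d/r}$.

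The $m\times m$ Toeplitz matrix of $h$ is a principal submatrix of the circulant matrix of size $m+2r$ with eigenvalues $h(2\pi k/(m+2r))$. By interlacing, its $l$th smallest eigenvalue is at most $C(l/m)^{2r}$.

Place $2B$ intervals of length $m$ in $\{1,\dots,p\}$, separated by gaps of $2r$ indices, where $B=\lfloor p/(2m+4r)\rfloor$. Let $e_{i,l}$ be the $l$th vector of an orthonormal eigenbasis, placed on the $i$th interval. The compression of $T(h)$ to these intervals is block diagonal.

Davis's inequality [6] states that, for a positive operator $W$ and $0\le s\le1$, the compression of $W^s$ is at most the $s$th power of the compression of $W$. Apply it on $\ell^2(\mathbb Z)$ with $s=d/r$. It gives
$$\big[e_{i,l}^\top\Sigma_0e_{i',l'}\big]\preceq C\operatorname{diag}\big((l/m)^{2d}\big).\tag{16}$$

Let $\mu=\mu^{4d}$ and $\sigma^2=p\varphi^2/B\asymp m\varphi^2$. For $\iota=(i,l,l')$, with $i\le B$ and $l,l'$ in the support of $\mu$, define
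$$\Theta^\iota=\sigma\sqrt{\mu_l\mu_{l'}}\,\big(e_{2i-1,l}e_{2i,l'}^\top+e_{2i,l'}e_{2i-1,l}^\top\big),\qquad H^\iota=\Sigma_0^{1/2}\Theta^\iota\Sigma_0^{1/2}.$$
For any signs, $\Theta_u=\sum_\iota u_\iota\Theta^\iota$ has zero diagonal, bandwidth at most $3m$, and $\|\Theta_u\|_F^2=2p\varphi^2$. It therefore defines an element of $Q(\mathcal F(\alpha),\varphi)$ whenever $\|\Theta_u\|<1$.

We check the assumptions of Lemma 4(b). If $d>1/4$, then $\|\Theta_u\|=\sigma=:\delta$ and $J=B$. If $d\le1/4$, then $J\le pm$. An $m\times m$ matrix of independent signs has norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$ [14, Theorem 4.4.5]. By (13) and a union bound over the $B$ blocks, $\|\Theta_u\|\le C\varphi m^\epsilon=:\delta$ with probability tending to 1. In both cases, (15) gives
$$\delta^4J\le Cpm^{1+4\epsilon}\varphi^4\to0.$$

By (5) and (16), the Gram matrix of the $H^\iota$ is dominated by the diagonal matrix with entries $C\sigma^2\mu_l\mu_{l'}(ll'/m^2)^{2d}$. Lemma 3(a) and (13) yield
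$$\mathbb E\|M\|_F^2\le Cn^2B\sigma^4\Big(\sum_l\mu_l^2(l/m)^{4d}\Big)^2\le\frac{Cn^2p\,\varphi^4}{m\,\omega_{4d}(m)^2}.$$
Eventually $m\ge\tilde\varphi^{-1/\alpha}$, so by (14) this is at most $C(\varphi/\tilde\varphi)^4\to0$. Lemma 4(b) completes the proof. ∎

### 4.4 Proof of Theorem 2

**Upper bound.** We have $\sqrt{V(m)}/(np)\asymp\tilde\phi^2$. Under $H_0$, $\hat\theta$ is centered and $\|\Gamma\|_F\le C\tilde\phi^2$. Under an alternative, Proposition 2 eventually gives $|\mathbb E\hat\theta|^2\ge c\|g\|_2^2\ge2\phi\tilde\phi$ and
$$\|\Gamma\|_F/|\mathbb E\hat\theta|^2\le C\tilde\phi^2/\phi^2+Cm^{1-2\alpha}\to0.$$
Apply (6).

**Lower bound.** Choose $z\in\mathcal Z\cap[0,\pi]$ with $d_z=d$. Choose $\varsigma\ne0$ such that $z+\varsigma y\in(0,\pi)\setminus\mathcal Z$ for $0<y\le2$. Fix a nonzero $\beta\in C_c^\infty(0,1)$. For $1\le l\le m$, let $\beta_{m,l}$ be the even function given on $[0,\pi]$ by
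$$\beta_{m,l}(z+\varsigma y)=c_\beta\sqrt m\,\big[\cos\vartheta\;\beta(2my-2l)+\sin\vartheta\;\beta(2my-2l-1)\big].$$
The angle $\vartheta=\vartheta_{m,l}$ is chosen so that $\int f\beta_{m,l}=0$. The constant $c_\beta$ gives $\|\beta_{m,l}\|_2=1$.

For fixed $m$ these functions have disjoint supports, and
$$\|\beta_{m,l}\|_\infty\le C\sqrt m,\qquad\|f\beta_{m,l}\|_2\le C(l/m)^{2d}.$$
Any linear combination $g$ of them satisfies $\|g^{(k)}\|_2\le C_km^k\|g\|_2$ for each integer $k$. Taking $k\ge\alpha$ and applying Hölder's inequality, we get
$$\sum_{j\ge1}j^{2\alpha}g_j^2\le(C_2m)^{2\alpha}\|g\|_2^2.\tag{17}$$

Take $m=\lfloor\phi^{-1/\alpha}/C_2\rfloor$ and $g^l=\phi\sqrt{\mu_l}\,\beta_{m,l}$ for $l$ in the support of $\mu$, where $\mu$ is one of the probabilities $\mu^\kappa$ with $\epsilon=1/2$. With $\delta=\max_l\|g^l\|_\infty$, we have $\delta^4J\le Cm^2\phi^4\to0$, because $\alpha>1/2$. By (17), every signed sum of the $g^l$ eventually belongs to $Q(\mathcal T(\alpha),\phi)$. All sign vectors lie in $\mathcal U$.

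If $\tau^4\omega_{8d}(m)\ge1$, use $\mu^{8d}$. Lemma 3(b) and (13) give
$$\mathbb E\|M\|_F^2\le\frac{C(np)^2\phi^4}{\tau^4\,m\,\omega_{8d}(m)}.$$
Otherwise use $\mu^0$, and Lemma 3(c) gives $\|M\|_F^2\le C(np)^2\phi^4/m$. Eventually $m\ge\tilde m$, so in either case
$$\mathbb E\|M\|_F^2\le C(np)^2\phi^4/V(m)\le C(\phi/\tilde\phi)^4\to0.$$
Lemma 4(b) completes the proof. ∎

### 4.5 Proof of Theorem 3

**Upper bound.** The assumptions give $\max\mathcal M=o(p)$ and $\tau\asymp1/a$. By Proposition 2, each copy has
$$\|\Gamma\|_F\le C(1+m\|g\|_2^2)Km^{4d}/N.$$
If each of $K$ independent copies errs with probability at most $e^{-4}/4$, the probability that at least half of them err is at most $2^K(e^{-4}/4)^{K/2}\le(\ln N)^{-2}$.

Under $H_0$, (6) gives this error bound for each copy when $\mathcal C^*$ is large. A union bound over $\mathcal M$ shows that the type I error is $O(1/\ln N)$.

For $g\in Q(\mathcal T(\alpha),\mathcal C\psi_\alpha)$, choose $m\in\mathcal M$ within a factor 2 of $\psi_\alpha^{-1/\alpha}$. Then $m^{-\alpha}\asymp\psi_\alpha$ and $t_m\asymp\mathcal C^*\psi_\alpha^2$. For large $\mathcal C$, we get $|\mathbb E\hat\theta|^2\ge c\|g\|_2^2\ge2t_m$ and
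$$\|\Gamma\|_F/|\mathbb E\hat\theta|^2\le C\mathcal C^{-2}+Cm^{1-2\alpha_*}.$$
By (6), each copy errs with probability at most $e^{-4}/4$ once $\mathcal C$ and $N$ are large, uniformly in $\alpha$ and $g$.

**Lower bound.** Let $J=\operatorname{Card}\mathcal M$. For $m\in\mathcal M$, define $\alpha(m)\in A$ by $\psi_{\alpha(m)}=m^{-\alpha(m)}$, and put $g^m=\mathcal C\psi_{\alpha(m)}\beta_{m,1}$. These functions have disjoint supports, since the values of $m$ are distinct powers of 2.

The number $\delta=\max_m\|g^m\|_\infty$ is bounded by a negative power of $N$. By (17), $\pm g^m\in Q_A(\mathcal C)$ for small $\mathcal C$ and large $N$. Also $\|fg^m\|_2^2\le C\mathcal C^2K/N$. Apply Lemma 3(b) to each function and to the whole family:
$$P(M_{mm}>K)\le C\mathcal C^4,\qquad\mathbb E\|M\|_F^2\le CJK^2.$$

Consider the uniform mixture of the $2J$ alternatives $\pm g^m$. Given the masks, replace by the null distribution every component with $M_{mm}>K$. On average over the masks, this changes the mixture by at most $C\mathcal C^4\to0$ in total variation.

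The remaining entries of $M$ are at most $K$ in absolute value. Lemma 4(a) and the inequality $\cosh x\le1+x^2e^{|x|}$ show that the modified mixture satisfies
$$1+\chi^2\le e^{\delta^2K}\big(1+J^{-2}e^{K/2}\|M\|_F^2\big).$$
Here $\delta^2K\to0$, and the second term in the parentheses has expectation $O(K^2/\sqrt{\ln N})$. The conditional divergence therefore tends to 0 in probability, and $\gamma(Q_A(\mathcal C))\to1$. ∎

## References

[1] P. Bloomfield. Spectral analysis with randomly missing observations. *J. Roy. Statist. Soc. B* 32 (1970).

[2] C. Butucea and R. Zgheib. Sharp minimax tests for large covariance matrices and adaptation. arXiv:1409.1429.

[3] C. Butucea and R. Zgheib. Sharp minimax tests for large Toeplitz covariance matrices with repeated observations. arXiv:1506.01557.

[4] C. Butucea and R. Zgheib. Adaptive test for large covariance matrices with missing observations. arXiv:1602.04310. Journal version: *ALEA* 14 (2017), 557–578.

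[5] T. T. Cai and Z. Ma. Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19 (2013), 2359–2388.

[6] C. Davis. A Schwarz inequality for convex operator functions. *Proc. Amer. Math. Soc.* 8 (1957).

[7] M. S. Ermakov. A minimax test for hypotheses on a spectral density. *J. Math. Sci.* 68 (1994).

[8] Yu. I. Ingster, T. Sapatinas and I. A. Suslina. Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* 40 (2012).

[9] B. Laurent, J.-M. Loubes and C. Marteau. Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6 (2012).

[10] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli* 20 (2014).

[11] F. J. Narcowich, J. D. Ward and H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74 (2005).

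[12] E. Parzen. On spectral analysis with missing observations and amplitude modulation. *Sankhyā A* 25 (1963).

[13] V. G. Spokoiny. Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24 (1996).

[14] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[15] J. Bergé et al. Dealing with missing data: an inpainting application to the MICROSCOPE space mission. arXiv:1512.00492.

[16] O. Burke, F. Pozzoli, M. Muratore and J. R. Gair. Mind the second gap: the impact of gaps on noise and signal parameter inference. arXiv:2609.31550.
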